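# Reinforcement Learning in Linear Mixture MDPs When Each State Is Privatized Separately

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally private reinforcement learning (RL) algorithms usually privatize transitions, so the user's device must carry raw data from one stage to the next. We ask what happens when every state must be privatized on its own and then forgotten. For linear mixture Markov decision processes (MDPs) with adversarial initial states, we prove that the minimax regret of such $\varepsilon$-locally private protocols is
$$\tilde\Theta\big(\min\{T,\ d^{3/2}H^2\sqrt T/\varepsilon^2\}\big).$$
Here $d$ is the feature dimension, $H\gtrsim\log(dH/\varepsilon)$ is the horizon, $T$ is the number of steps, and $\varepsilon\le1$. The upper bound uses at most two bits per user. The second power of $1/\varepsilon$ is necessary even when the initial states are i.i.d. from an unknown law. It disappears if that law is public, if the horizon is constant, or if the device may keep one secret bit for one step.

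## 1 Introduction

RL with function approximation is a standard tool for personalized services, and the trajectories it learns from are personal data. Under local differential privacy (LDP), users randomize their data before the server sees them (Kasiviswanathan et al., 2011; Duchi et al., 2018). Garcelon et al. (2021) brought this requirement to tabular RL. Liao, He and Gu (2021) extended it to linear mixture MDPs. They gave an $(\varepsilon,\delta)$-LDP algorithm with regret $\tilde{\mathcal O}(d^{5/4}H^{7/4}T^{3/4}/\sqrt\varepsilon)$, and a lower bound of order $dH\sqrt T/\varepsilon$ under $\varepsilon$-LDP with $\varepsilon\le1$.

These two results describe different devices. The algorithm releases a noisy copy of $\phi_V(s_h,a_h)V(s_{h+1})$, which requires two consecutive raw states. The likelihood in the lower bound instead has one factor for the privatized context and another for the privatized response.

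Separate channels are of interest in their own right. They arise when successive stages are recorded by parties that cannot share raw data. They also arise when the memory of the device must itself be private (Feldman et al., 2025). This raises a question:

> *How much regret does it cost to privatize each state separately, and never a transition?*

Multiplying two separately privatized numbers multiplies their noise. One may therefore guess that $1/\varepsilon$ becomes $1/\varepsilon^2$, as it does in covariance estimation (Amorino and Gloter, 2023). However, a learner need not estimate covariances. It chooses the policy, and it can watch how the law of a single state responds. We show that the guess fails in two broad regimes but is correct in general. Our contributions are the following.

- We give an algorithm that privatizes states separately and has regret $\tilde{\mathcal O}(d^{3/2}H^2\sqrt T/\varepsilon^2)$ against adaptively chosen initial states.
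- We prove a lower bound that matches it in $d$, $H$, $T$ and $\varepsilon$, up to logarithmic factors. The factor $1/\varepsilon^2$ persists for i.i.d. initial states.
- We show that one bit about one state per user gives regret of order $\sqrt T/\varepsilon$. The prefactor is polynomial if the initial law is public. Otherwise it is exponential in $H$, and this is unavoidable.

**Notation.** We write $[n]=\{1,\dots,n\}$. The Euclidean, operator and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$. We write $\mathrm{KL}$ for relative entropy, $\mathrm{TV}$ for total variation, $I(\cdot\,;\cdot)$ for mutual information and $\mathrm{Ham}$ for Hamming distance. A tilde on $\mathcal O$ or $\Theta$ hides logarithmic factors.

## 2 Related Work

**Reinforcement Learning with Linear Function Approximation.** Value-targeted regression for linear mixture MDPs is due to Jia et al. (2020) and Ayoub et al. (2020). Without privacy, the minimax regret is $\tilde\Theta(dH\sqrt T)$ for large $T$ and $d\ge H$ (Zhou et al., 2021). If only the total reward is observed, the regret is exponential in $H$ even for tabular MDPs (Zhuo et al., 2026).

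**Locally Private Bandits and RL.** For linear contextual bandits, the $T^{3/4}$ bound of Zheng et al. (2020) was improved to $\sqrt T$ by Li et al. (2024), Chen and Rakhlin (2025) and Chen et al. (2025). For tabular RL, see Qiao and Wang (2023) and Richard (2026). The published bounds we know for linear mixture MDPs grow as $T^{3/4}$ (Liao et al., 2021; Luyo et al., 2021). All of these works allow a context and its response to be privatized jointly.

**Componentwise Privacy.** The closest work is that of Amorino and Gloter (2023), who introduced componentwise LDP for estimation. They expand the privatized likelihood over subsets of components and obtain rates involving the product of the budgets. Lemma C.2 uses the same kind of expansion. The new difficulty in RL is that all single-state marginals must be uninformative under every policy, although the rewards are functions of single states.

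Feldman et al. (2025) study counting on devices whose memory is private. Our hard instance also draws on the hardness of parities under LDP (Kasiviswanathan et al., 2011). Hiding a good action among decoys in adaptive action sets appears, without privacy, in Jin (2026).

## 3 Preliminaries

### 3.1 Markov Decision Processes

An episodic MDP has finite state and action spaces, known rewards $r_h(s,a)\in[0,1]$, and kernels $\mathbb P_h$ for $h\in[H]$. The value functions $V_h^\pi$, $V_h^*$ and $Q_h^*$ are defined as usual. We use the normalization of Liao et al. (2021).

**Definition 3.1.** The MDP is a *linear mixture MDP* if $\mathbb P_h(s'|s,a)=\langle\phi(s'|s,a),\theta_h^*\rangle$, where $\phi$ is known, $\theta^*_h\in\mathbb R^d$ and $\|\theta_h^*\|\le\sqrt d$. We also require that $\phi_V(s,a):=\sum_{s'}\phi(s'|s,a)V(s')$ have norm at most $1$ whenever $0\le V\le1$.

There are $K$ episodes, one per user, and $T=KH$. The initial state $s_1^k$ has a law $\nu_k$ that is fixed before the server draws its coins for episode $k$. The initial states are:

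- *adaptive* if $\nu_k$ may depend on the MDP and on the past;
- *i.i.d.* if all $\nu_k$ equal one unknown law.

The initial laws are *public* if the server is told $\nu_k$. The regret is
$$\mathrm{Regret}(K)=\mathbb E\sum_{k=1}^K\Big[V_1^*(s_1^k)-\sum_{h=1}^Hr_h(s_h^k,a_h^k)\Big].$$

### 3.2 Componentwise Local Differential Privacy

Throughout, $0<\varepsilon\le1$. The *transcript* consists of the server's coins and all messages so far, including those of the current episode.

**Definition 3.2.** In a *componentwise protocol*, the transcript before stage $h$ determines a decision rule $\pi_h$ and a randomizer $q_h$. Using fresh coins, the user draws $a_h\sim\pi_h(\cdot|s_h)$ and sends $z_h\sim q_h(\cdot|s_h,a_h)$. Stage $H+1$ has a message but no action.

The protocol is *$\varepsilon$-LDP* if, for every past, all server coins, every $z=(z_1,\dots,z_{H+1})$ and any two state-action sequences,
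$$\prod_hq_h(z_h|s_h,a_h)\le e^{\varepsilon}\prod_hq_h(z_h|s'_h,a'_h).$$

The budget thus covers the whole trajectory and may be divided adaptively. We write messages as discrete; for general messages, replace sums by integrals.

Taking $z_h$ to be the memory after stage $h$ shows that the definition covers the information-theoretically locally pan-private devices of Feldman et al. (2025).

## 4 Algorithm

Let $\kappa=\coth(\varepsilon/4)\in[4/\varepsilon,5/\varepsilon]$. For $x\in[-1,1]$, let $\mathrm{RR}(x)$ be a random sign with mean $x/\kappa$.

Vectors and matrices are reduced to scalars with a public Haar-distributed orthogonal $p\times p$ matrix $O$. For a matrix $M$ of rank at most one and a vector $g$, put
$$[M]_O=\|M\|_F\,\mathrm{sign}\big(\mathrm{tr}(M^\top O)\big),\qquad[g]_O=[ge_1^\top]_O.$$
By Lemma D.1, the constant $c_p=\mathbb E|O_{11}|$ is at least $(3p)^{-1/2}$, and
$$\mathbb E\big([M]_O\,O\big)=c_pM,\qquad\mathbb E\big([g]_O\,Oe_1\big)=c_pg.\tag{1}$$

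For each stage, the server keeps a confidence set $\{\theta:\|L(\theta-\hat\theta)\|\le1\}$. The matrix $L$ is invertible but need not be symmetric. To a feature vector $x$ we associate
$$u=L^{-\top}x,\qquad g=\frac{u}{\|u\|\max\{1,\|u\|\}},\qquad\hat y=\mathrm{clip}_{[-1-\|u\|,\,1+\|u\|]}\langle x,\hat\theta\rangle,\tag{2}$$
with $g=0$ if $u=0$. Then $\|g\|\le1$, $\|g\hat y\|\le2$, and $\|gu^\top\|_F=\mathrm{tr}(gu^\top)=\min\{1,\|u\|\}$.

The vector $g$ serves as an instrument in value-targeted regression. From an estimate $\hat M$ of $gu^\top$ and an estimate $\hat v$ of $g$ times the residual, the server updates
$$L'=(I+\eta\hat M)L,\qquad\hat\theta'=\hat\theta+\eta\,(L')^{-1}\hat v.\tag{3}$$
This update makes the error $L(\theta^*-\hat\theta)$ a martingale for as long as it stays in the unit ball.

**Algorithm 1 (Componentwise UCRL-VTR).** Set $L_h=I/(2\sqrt d)$ and $\hat\theta_h=0$ for all $h$, and
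$$\eta=\frac{c_d}{8\kappa^2\log(4T)\sqrt{\max\{1,K/H\}}}.$$
For each user, do the following.

1. Put $V_{H+1}=0$. For $h=H,\dots,1$, let $x_h(s,a)=\phi_{V_{h+1}}(s,a)/H$, and define $u_h,g_h,\hat y_h$ by (2). Set
$$Q_h=\mathrm{clip}_{[0,H]}\big(r_h+H\langle x_h,\hat\theta_h\rangle+H\|u_h\|\big),\qquad V_h(s)=\max_aQ_h(s,a).$$
2. The server draws a uniform stage $h\in[H]$, a uniform mode in $\{1,2,3\}$, and $O$.
3. The user acts greedily with respect to $Q$ and sends only the signs in the table below. The functions $g_h,u_h,\hat y_h$ are evaluated at $(s_h,a_h)$.
4. The server applies (3) to $(L_h,\hat\theta_h)$.

| Mode | Sign $z$ at stage $h$ | Sign $z'$ at stage $h+1$ | $\hat M$ | $\hat v$ |
|---|---|---|---|---|
| 1 | $\mathrm{RR}([g_hu_h^\top]_O)$ | none | $\kappa zO/c_d$ | $0$ |
| 2 | $\mathrm{RR}([g_h]_O)$ | $\mathrm{RR}(V_{h+1}(s_{h+1})/H)$ | $0$ | $\kappa^2zz'Oe_1/c_d$ |
| 3 | $\mathrm{RR}([g_h\hat y_h/2]_O)$ | none | $0$ | $-2\kappa zOe_1/c_d$ |

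**Comparison with related algorithms.** The planning step is that of UCRL-VTR (Jia et al., 2020). Liao et al. (2021) add noise in the original coordinates, which forces a growing regularizer. Here the noise acts in the coordinates of the current confidence set.

Dividing by $\|u\|$ follows the information-weighted regression of Chen et al. (2025), which treats i.i.d. contexts in batches. Update (3) is what allows adaptive initial states. Identity (1) is a variant of the hemisphere mechanism of Duchi et al. (2018). Richard (2026) also samples one stage per episode.

## 5 Main Results

### 5.1 Privacy Guarantees

**Theorem 5.1.** Algorithm 1 is a componentwise $\varepsilon$-LDP protocol.

### 5.2 Regret Upper Bounds

**Theorem 5.2.** With adaptive initial states, Algorithm 1 satisfies
$$\mathrm{Regret}(K)=\mathcal O\big(d^{3/2}H^2\sqrt T\,\varepsilon^{-2}\log^2(4T)\big).$$

**Remark 5.3.** Suppose the device may keep one secret bit for one step. In mode 2 it stores a sign $\zeta$ with mean $[g_h]_O$. It then sends only $z=\mathrm{RR}(\zeta V_{h+1}(s_{h+1})/H)$, and the server uses $\hat v=\kappa zOe_1/c_d$. With $2\kappa$ in place of $\kappa^2$ in $\eta$, the same proof gives Theorem 5.2 with $\varepsilon^{-1}$ in place of $\varepsilon^{-2}$.

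The next two protocols reach $1/\varepsilon$ without memory. In both, each user sends a single sign computed from a single state-action pair. We do not claim that they are computationally efficient.

**Theorem 5.4.** With public initial laws, some componentwise $\varepsilon$-LDP protocol has
$$\mathrm{Regret}(K)=\mathcal O\big(d^{3/2}H^2\sqrt{T\log(3dK)}\,/\varepsilon\big).$$

**Theorem 5.5.** With adaptive initial states, some componentwise $\varepsilon$-LDP protocol has
$$\mathrm{Regret}(K)=\mathcal O\big((d+1)^{3H/2}H^{7/2}\sqrt T\,\varepsilon^{-1}\log^2(4dT)\big).$$

### 5.3 Regret Lower Bounds

By Theorems 5.4 and 5.5, an instance that forces $1/\varepsilon^2$ needs both a hidden initial law and a long horizon.

In our instance, the initial state is a menu of codes, one of which opens a lock. The chosen code is masked by a random parity, and the MDP removes the mask one stage at a time. Each single state is then almost uninformative. The adversary keeps the good code hidden by coupling the server's posterior with the uniform law.

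**Theorem 5.6.** There is an absolute constant $c>0$ with the following property. Let $d\ge3$, $1\le\lambda\le1/\varepsilon$ and $H\ge24\log_2(dH\lambda)$. For every $K$ and every componentwise $\varepsilon$-LDP protocol:

(a) there is a linear mixture MDP with adaptive initial states such that
$$\mathrm{Regret}(K)\ge c\min\Big\{T,\ \frac{\lambda\,d^{3/2}H^2\sqrt T}{\varepsilon\log^3(dH\lambda)}\Big\};$$

(b) there is a linear mixture MDP with i.i.d. initial states such that
$$\mathrm{Regret}(K)\ge c\min\{T,\ \lambda\sqrt{HT}/\varepsilon\}.$$

Taking $\lambda=1/\varepsilon$ and comparing with Theorem 5.2 gives the main conclusion.

**Corollary 5.7.** Let $d\ge3$ and $H\ge24\log_2(dH/\varepsilon)$. With adaptive initial states, the minimax regret of componentwise $\varepsilon$-LDP protocols is $\tilde\Theta(\min\{T,d^{3/2}H^2\sqrt T/\varepsilon^2\})$.

**Remark 5.8.** For smaller $\varepsilon$, we can take $\lambda=2^{H/24}/(dH)$ whenever this is at least $1$. Hence any bound of the form $C(d,H)\sqrt T/\varepsilon$ needs $C$ exponential in $H$, even for $d=3$ and i.i.d. initial states.

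**Remark 5.9.** Tabular MDPs with i.i.d. initial states behave differently. Prepend a dummy stage with a fixed start, so that the initial law becomes a transition. The features $e_{(s,a,s')}/\sqrt{|\mathcal S|}$ and Theorem 5.4 then give regret $\mathrm{poly}(|\mathcal S|,|\mathcal A|,H)\cdot\tilde{\mathcal O}(\sqrt T/\varepsilon)$. Liao et al. (2021) suspected that the two classes differ under LDP. For componentwise protocols they do, in the exponent of $\varepsilon$.

## 6 Conclusion and Future Work

We determined, up to logarithmic factors, the minimax regret of linear mixture MDPs when states are privatized separately. Forgetting costs a factor $1/\varepsilon$, but only when the horizon is long and the initial law is hidden.

We have not determined the sharp dependence on $d$ and $H$ for i.i.d. initial states, or the base of the exponential in Theorem 5.5. Our results concern pure, information-theoretic privacy with $\varepsilon\le1$. Approximate privacy and larger budgets remain open.

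## A Proof of the Privacy Guarantee

*Proof of Theorem 5.1.* Each sign depends only on the transcript and the current state-action pair. By the bounds after (2), every argument of $\mathrm{RR}$ lies in $[-1,1]$, whatever the values of $L_h$ and $\hat\theta_h$. The likelihood ratio of one sign is therefore at most $(\kappa+1)/(\kappa-1)=e^{\varepsilon/2}$. Each user sends at most two signs, at stages chosen by the server. ∎

The same argument applies to the protocols of Theorems 5.4 and 5.5.

## B Proofs of Regret Upper Bounds

Write $\mathbb E_k$ for expectation given $\nu_k$ and everything before episode $k$.

**Lemma B.1.** Let $\theta\in\mathbb R^p$ with $\|\theta\|\le\sqrt p$. Run (3) from $L_1=I/(2\sqrt p)$ and $\hat\theta_1=0$ with inputs $(\hat M_k,\hat v_k)$. Put $\Delta_k=L_k(\theta-\hat\theta_k)$ and $M_k=\mathbb E_k\hat M_k$. Suppose that, for some $G\ge1$, $q\ge1/K$ and $R_0$:

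1. $\|\hat M_k\|_{\rm op}+\|\hat v_k\|\le G$, and the input is nonzero with conditional probability at most $q$;
2. $\mathbb E_k\hat v_k=M_k\Delta_k$ whenever $\|\Delta_k\|\le1$;
3. $\|M_kL_k\|_F\le R_0$.

Let $\iota=\log(4T)$ and $\eta=1/(8G\iota\sqrt{qK})$. Then $\Pr(\max_k\|\Delta_k\|>1)\le1/(2T)$, and
$$\mathbb E\sum_{k=1}^K\mathrm{tr}\,M_k\le\frac p\eta\big(2+\log(1+2KR_0)\big).$$

*Proof.* Since $\eta G\le1/8$, every $L_k$ is invertible. By (3),
$$\Delta_{k+1}=\Delta_k+\eta(\hat M_k\Delta_k-\hat v_k),\qquad\|\Delta_1\|\le1/2.$$
Stopped on leaving the unit ball, this process is a martingale. Its increments have norm at most $1/(8\iota)$, and their conditional second moments sum to at most $1/(64\iota^2)$. By Lemma D.2, it moves by $1/2$ with probability at most $2e^{-\iota}=1/(2T)$.

If $\|N\|_{\rm op}\le1/2$, the power series of the logarithm gives $\log\det(I+N)\ge\mathrm{tr}N-p\|N\|_{\rm op}^2$. Hence
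$$\mathbb E\log\det(L_{K+1}L_1^{-1})\ge\eta\,\mathbb E\sum_k\mathrm{tr}\,M_k-p/64.$$

In the other direction,
$$\mathbb E_k\|L_{k+1}\|_F^2\le(1+\eta^2G^2q)\|L_k\|_F^2+2\eta R_0\|L_k\|_F\le(1+2/K)\|L_k\|_F^2+KR_0^2.$$
So $\mathbb E\|L_{K+1}\|_F^2\le e^2(1/4+K^2R_0^2)$. The AM–GM inequality gives $\det(L_{K+1}L_1^{-1})\le(4\|L_{K+1}\|_F^2)^{p/2}$. By Jensen's inequality, the expected log-determinant is at most $p(1+\log(1+2KR_0))$. Combining the two bounds proves the lemma. ∎

### B.1 Proof of Theorem 5.2

We may assume $K\ge H$, since otherwise the bound exceeds $T$. Fix $h$, and regard its input as zero in episodes that select another stage. The policy does not depend on the current coins. In mode 2, the two signs are independent given $O$ and the trajectory. Thus (1) gives
$$M_{k,h}=\frac{\mathbb E_k[g_hu_h^\top]}{3H},\qquad\mathbb E_k\hat v_{k,h}=\frac{\mathbb E_k[g_h(\langle x_h,\theta_h^*\rangle-\hat y_h)]}{3H}.$$

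We have $\langle x_h,\theta_h^*\rangle\in[0,1]$ and $\langle x_h,\theta_h^*-\hat\theta_h\rangle=\langle u_h,\Delta_{k,h}\rangle$. If $\|\Delta_{k,h}\|\le1$, the clipping in (2) is therefore inactive, and condition 2 holds. Also $g_hu_h^\top L_h=g_hx_h^\top$ has norm at most $1$. So Lemma B.1 applies with $p=d$, $G=\kappa^2/c_d$, $q=1/H$ and $R_0=1$.

Suppose $\|\Delta_{k,h}\|\le1$ for every $h$. Then $Q_h\ge\min\{H,r_h+\mathbb P_hV_{h+1}\}$, so $V_h\ge V_h^*$ by backward induction. Moreover,
$$Q_h-r_h-\mathbb P_hV_{h+1}\le2H\min\{1,\|u_h\|\}.$$
Telescoping along the greedy trajectory bounds the conditional regret of the episode by
$$2H\sum_h\mathbb E_k\min\{1,\|u_h\|\}=6H^2\sum_h\mathrm{tr}\,M_{k,h}.$$

These traces are always nonnegative, and the failure events contribute at most $H$ to the regret. Hence
$$\mathrm{Regret}(K)\le H+6H^3\,\frac d\eta\big(2+\log(1+2K)\big)=\mathcal O\big(d^{3/2}H^{5/2}\sqrt K\,\varepsilon^{-2}\log^2(4T)\big).\qquad∎$$

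### B.2 Proof of Theorem 5.4

We use the bilinear form of the Bellman error (Du et al., 2021), a value term in the weights (Zhang, 2022), and a kernel estimator (Bubeck et al., 2017).

**Setup.** Consider the vectors of norm at most $\sqrt d$ that define valid kernels. Let $\mathcal N$ be the $H$-fold product of a maximal $1/K$-separated subset of them. Then $\log|\mathcal N|\le dH\log(3dK)$.

For $\theta\in\mathcal N$, let $\pi^\theta$ and $V^\theta$ be its optimal policy and value function. Put $v_k(\theta)=\mathbb E_{s\sim\nu_k}V_1^\theta(s)$, which the server knows. Put $\zeta_h(\theta)=(\theta_h,1)$ and
$$\psi_h^\theta=\mathbb E\big[\big(\phi_{V^\theta_{h+1}}(s_h,a_h),\ -V^\theta_{h+1}(s_{h+1})\big)\big],$$
where $\pi^\theta$ is run from $\nu_k$ in the true MDP. The vector $\psi^\theta_h$ involves only single-stage marginals. By Definition 3.1 and telescoping,
$$\langle\psi_h^\theta,\zeta_h(\theta^*)\rangle=0,\qquad\sum_h\langle\psi_h^\theta,\zeta_h(\theta)\rangle=v_k(\theta)-\mathbb E_{s\sim\nu_k}V_1^{\pi^\theta}(s).\tag{4}$$

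**Protocol.** The server keeps a distribution $\mu_k$ on $\mathcal N$, initially uniform. It draws $\theta^k\sim\mu_k$, a uniform stage $h$, the matrix $O$ and a fair coin. The user follows $\pi^{\theta^k}$. With $V=V_{h+1}^{\theta^k}$, the coin selects one of two reports:

- $z=\mathrm{RR}([\phi_V(s_h,a_h)/H]_O)$, with $\hat\psi=(2H\kappa zOe_1/c_d,\ 0)$;
- $z=\mathrm{RR}(V(s_{h+1})/H)$, with $\hat\psi=(0,\ -2H\kappa z)$.

Thus $\hat\psi$ is unbiased for $\psi_h^{\theta^k}$.

For $j\in[H]$, let $S_j=\sum_\theta\mu_k(\theta)\zeta_j(\theta)\zeta_j(\theta)^\top$ and $\ell_j(\theta)=\zeta_j(\theta)^\top S_j^+\zeta_j(\theta)$, where $S_j^+$ is the pseudoinverse. Since $\mu_k$ has full support, each $\zeta_j(\theta)$ lies in the range of $S_j$. Define
$$X_k(\theta)=H\langle\hat\psi,\zeta_h(\theta)\rangle\,\zeta_h(\theta)^\top S_h^+\zeta_h(\theta^k),\qquad m_k(\theta)=8dH^3\kappa^2\sum_j\ell_j(\theta).$$
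Let $Y_k$ be $X_k$ clipped to $[-1/\eta,1/\eta]$, and let $\beta_k=\min\{2\eta m_k,1/\eta\}$. The update is
$$\Gamma_k=v_k-Y_k+\beta_k,\qquad\mu_{k+1}\propto\mu_k\,e^{\eta\Gamma_k/3}.$$
Take $\sigma=4dH^2\kappa$ and $\eta=\sigma^{-1}\sqrt{dH\log(3dK)/K}$. If $\eta>1/H$, the claimed bound is at least of order $T$, so assume $\eta\le1/H$.

**Analysis.** We need three facts.

First, $\langle\mu_k,X_k\rangle=H\langle\hat\psi,\zeta_h(\theta^k)\rangle$. By (4), $\mathbb E_k\langle\mu_k,v_k-X_k\rangle$ equals the expected reward $J_k$ of episode $k$.

Second, since $z^2=1$, the variable $\langle\hat\psi,\zeta_h(\theta)\rangle^2$ is independent of $\theta^k$ given $h$. Its mean is at most $2H^2\kappa^2(3d+1)$. Hence $\mathbb E_kX_k(\theta)^2\le m_k(\theta)$. Since $\langle\mu_k,\ell_j\rangle\le d+1$, we also have $\langle\mu_k,m_k\rangle\le\sigma^2$.

Third, choose $\theta^\circ\in\mathcal N$ within $1/K$ of $\theta^*$ at every stage. Backward induction gives $v_k(\theta^\circ)\ge v_k(\theta^*)-H^2/K$. By (4),
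$$|\mathbb E_kX_k(\theta^\circ)|\le\frac HK\sum_j\sqrt{\ell_j(\theta^\circ)}\le\frac{\sqrt{m_k(\theta^\circ)}}K\le\eta m_k(\theta^\circ)+\frac1{\eta K^2}.$$

Using $|X_k-Y_k|\le\eta X_k^2$, $Y_k\le1/\eta$ and $\beta_k^2\le2m_k$, these facts give
$$\mathbb E_k\Gamma_k(\theta^\circ)\ge v_k(\theta^\circ)-\frac1{\eta K^2},\qquad\mathbb E_k\langle\mu_k,\Gamma_k\rangle\le J_k+3\eta\sigma^2,\qquad\mathbb E_k\langle\mu_k,\Gamma_k^2\rangle\le12\sigma^2.$$

We have $\eta\Gamma_k/3\le1$, and $e^x\le1+x+x^2$ for $x\le1$. The usual exponential-weights argument therefore yields
$$\sum_k\big(\Gamma_k(\theta^\circ)-\langle\mu_k,\Gamma_k\rangle\big)\le\frac{3\log|\mathcal N|}\eta+\frac\eta3\sum_k\langle\mu_k,\Gamma_k^2\rangle.$$
Taking expectations, $\mathrm{Regret}(K)\le H^2+(3\log|\mathcal N|+1)/\eta+7\eta K\sigma^2$, which is the claimed bound. ∎

### B.3 Proof of Theorem 5.5

Here the instrument is written into the action, as in semiparametric bandits (Krishnamurthy et al., 2018). Bonuses are propagated as rewards, as in Luo et al. (2021).

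**Lifting.** Let $D=(d+1)^H$ and $\Theta=\bigotimes_h(1,\theta_h^*)\in\mathbb R^D$, so that $\|\Theta\|\le\sqrt D$. For a known Markov policy $\pi$ and known functions $0\le f_j\le2H$, expanding the kernels gives
$$\tilde Q_h(s,a):=r_h(s,a)+\mathbb E^\pi\Big[\sum_{j>h}f_j(s_j,a_j)\,\Big|\,s_h=s,a_h=a\Big]=2H^2\langle\Phi_h(s,a),\Theta\rangle$$
for a known map $\Phi_h$. Each coordinate of $\phi$ has norm at most $2$ as an operator on bounded functions, so $\|\Phi_h\|\le2^H\sqrt D$.

**Policy.** The server keeps a single pair $(L,\hat\Theta)$ in dimension $D$ and constructs $\pi_h$ and $f_h$ backward. The later stages determine $\Phi_h$. At a state $s$:

- let $a^-$ maximize $\langle\Phi_h(s,a),\hat\Theta\rangle$;
- with $x(a)=\Phi_h(s,a)-\Phi_h(s,a^-)$, let $a^+$ maximize $\langle x(a),\hat\Theta\rangle+\|L^{-\top}x(a)\|$.

Put $x_h(s)=x(a^+)$ and define $u_h,g_h,\hat y_h$ by (2). The two maximizations imply $-\|u_h\|\le\langle x_h,\hat\Theta\rangle\le0$, so there is no clipping. Let $\pi_h$ be uniform on $a^\pm$, and set
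$$b_h(s)=\min\{H,4H^2\|u_h(s)\|\},\qquad f_h=r_h+b_h.$$

Suppose $\|L(\Theta-\hat\Theta)\|\le1$. Then $\langle x(a),\Theta\rangle\le\|u_h\|$ for every $a$, and $\langle x_h,\Theta\rangle\ge-2\|u_h\|$. Hence
$$\max_a\tilde Q_h(s,a)-\mathbb E_{a\sim\pi_h}\tilde Q_h(s,a)\le4H^2\|u_h(s)\|.$$
Let $\tilde V_h=b_h+\mathbb E_{a\sim\pi_h}\tilde Q_h$, so that $\tilde Q_h=r_h+\mathbb P_h\tilde V_{h+1}$. Then $\tilde V_h\ge\min\{H,\max_a\tilde Q_h\}$, and so $\tilde V_h\ge V_h^*$ by induction. It follows that
$$V_1^*-V_1^\pi\le\sum_h\mathbb E^\pi b_h(s_h)\le4H^2\sum_h\mathbb E^\pi\min\{1,\|u_h\|\}.\tag{5}$$

**Messages.** The server draws $h$, a mode and $O$ as before. In modes 1 and 3, the user follows $\pi$ and reports as in Algorithm 1, in dimension $D$.

In mode 2, the server also draws a uniform sign $\xi$ and a uniform $j\in[H]$. The user follows $\pi$, except that at stage $h$ the action $a^+$ has probability $(1+\xi[g_h(s_h)]_O)/2$. The only message is $z=\mathrm{RR}(f_j(s_j,a_j)/(2H))$, and $\hat v=2\kappa\xi zOe_1/c_D$. In this mode,
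$$\mathbb E_k[\kappa z\mid h,\xi,O]=C+\tfrac\xi2\,\mathbb E^\pi\big[[g_h]_O\langle x_h,\Theta\rangle\big],$$
where $C$ does not depend on $\xi$. So $\hat v$ has conditional mean $\mathbb E^\pi[g_h\langle x_h,\Theta\rangle]$.

Lemma B.1 now applies with
$$M_k=\frac1{3H}\sum_h\mathbb E^\pi[g_hu_h^\top],\quad p=D,\quad G=2\kappa/c_D,\quad q=1,\quad R_0=2^{H+1}\sqrt D.$$
Averaging over $\xi$ recovers $\pi$, so the expected reward of the episode is that of $\pi$. By (5), $\mathrm{Regret}(K)\le H+12H^3\,\mathbb E\sum_k\mathrm{tr}M_k$, and Lemma B.1 gives the theorem. ∎

## C Proofs of Regret Lower Bounds

### C.1 The Hard Instance

Set
$$p=d-1,\qquad A=\lceil\lambda^2H^3d^4\rceil,\qquad n=\lceil2\log_2A\rceil.$$
Then $A2^{-n}\le1/A$, $\log(2A)\le n$ and $n=\mathcal O(\log(dH\lambda))$. The hypothesis on $H$ gives $H\ge2(n+1)$.

Fix an integer $1\le B\le H/(2n+2)$. For each block $b\in[B]$, put $h_b=(b-1)(n+1)+1$. The unknown *key* $w$ consists of vectors $w_{b,j}\in\{\pm1\}^p$ for $b\in[B]$ and $j\in[n]$.

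A *code* is a pair $x=(v,t)$, with $v_1,\dots,v_n\in\{\pm1\}^p$ and $t\in\{\pm1\}^n$. It has $nd$ bits. A *menu* is a list $X=(X_1,\dots,X_A)$ of codes, and the action set is $[A]$.

An episode starts either in an absorbing idle state with no reward, or in a state $(b,X)$. In the second case it proceeds as follows.

1. The state stores $(b,X)$ and a clock until stage $h_b$. The action $a$ at that stage selects the code $X_a=(v,t)$. No other action has any effect.
2. The MDP draws a uniform $y\in\{0,1\}^n$ and sets $c_0=\prod_jt_j^{y_j}$.
3. For $0\le i<n$, the state at stage $h_b+1+i$ is $\omega_i=(b,i,c_i,v_{>i},y_{>i})$. If $y_j=0$, then $c_j=c_{j-1}$. If $y_j=1$, then $c_j$ is $c_{j-1}$ times a fresh sign with mean $\mu_j=\langle v_j,w_{b,j}\rangle/p$.
4. The last state $\omega_n=c_n$ is absorbing. The reward is $1$ at stages $h>H/2$ if $c_n=1$, and all other rewards are $0$.

Put $\Pi_i(x)=\prod_{j\le i}(1+t_j\mu_j)/2\in[0,1]$. Averaging over $y_{\le i}$ and the fresh signs gives
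$$\mathbb E[c_i\mid x,y_{>i}]=\Pi_i(x)\prod_{j>i}t_j^{y_j}.\tag{6}$$
In particular, the code $x$ earns expected reward $\lceil H/2\rceil(1+\Pi_n(x))/2$.

**Linear mixture representation.** Let $\mathbb P^\circ$ be the kernel with every $\mu_j$ replaced by $0$. If $s=\omega_{j-1}$ has $y_j=1$, let $\chi(s,s')=\pm v_j$ for its two successors, with the plus sign for the one that preserves $c$. Otherwise let $\chi=0$. Define
$$\phi(s'|s,a)=\Big(\frac{\mathbb P^\circ(s'|s,a)}{\sqrt2},\ \frac{\chi(s,s')}{2\sqrt p}\Big),\qquad\theta^*_{h_b+j}=\Big(\sqrt2,\ \frac{w_{b,j}}{\sqrt p}\Big),$$
and let $\theta_h^*=(\sqrt2,0)$ at all other stages. This gives a valid kernel at every state and stage. Also $\|\phi_V\|^2\le3/4$ for $0\le V\le1$, and $\|\theta_h^*\|^2\le3\le d$.

**Initial laws.** An episode is idle with probability $1-\rho$. Otherwise $b$ is uniform, and the menu is of one of two kinds.

- An *unplanted* menu has independent uniform codes.
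- To *plant* a key $\tilde w$, take an unplanted menu and a uniform $J\in[A]$. Replace $X_J$ by $(v,t)$, where $t$ is uniform and $v_j=t_j\tilde w_{b,j}$.

### C.2 The Law of the Messages

Fix the past transcript, the server's coins and a message sequence $z$. Let $m(z)$ be the minimum of $\prod_hq_h(z_h|s_h,a_h)$ over state-action sequences. Comparing with any one sequence shows that $\sum_zm(z)\le1$. If $m(z)=0$, privacy makes $z$ impossible, so we discard it.

Write $q_h(z_h|s,a)$ as its minimum times $e^{f_h(s,a)}$, and let $\varepsilon_h=\max f_h$. The stages can be maximized and minimized separately, so privacy gives $\sum_h\varepsilon_h\le\varepsilon$.

The decision rules announced along $z$ form a Markov policy. Let $F_b$ be the expectation of $\exp\sum_hf_h(s_h,a_h)$ under that policy, given block $b$. Let $F_0$ be the same expectation for an idle episode. Then
$$P(z)=m(z)\Big[(1-\rho)F_0+\frac\rho B\sum_bF_b\Big]\ge m(z).$$
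Since $\mathrm{KL}\le\chi^2$, any two choices of key and menu law satisfy
$$\mathrm{KL}(P,P')\le\rho^2\sum_zm(z)\Big(\frac1B\sum_b(F_b-F_b')\Big)^2.\tag{7}$$
We write $F_b(w)$ for unplanted menus and $F_b(w;\tilde w)$ for planted ones. Both depend on $w$ only through block $b$.

Averaging out the actions that have no effect gives
$$F_b=\mathbb E\Big[U(X,a)\exp\sum_{i=0}^nf^{(i)}(\omega_i)\Big].$$
Here $U\ge1$ collects the stages up to $h_b$, and $f^{(n)}\ge0$ collects the stages after $h_b+n$. For $i<n$ we have $0\le f^{(i)}\le\varepsilon_{h_b+1+i}$. Put $\bar\varepsilon_b=\sum_{i<n}\varepsilon_{h_b+1+i}$, so that $\sum_b\bar\varepsilon_b\le\varepsilon$.

The first lemma says that a single state reveals almost nothing about the key, under any policy.

**Lemma C.1.** Let $x$ be selected by any rule from an unplanted menu, and let $|f|\le1$. For $0\le i\le n$, the quantity $\mathbb E[f(\omega_i)|x]$ is the sum of a term that does not depend on $w$ and a term of mean absolute value at most $A^{-1/2}$.

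*Proof.* Write $f=f'(v_{>i},y_{>i})+c_if''(v_{>i},y_{>i})$, where $|f''|\le1$. The contribution of $f'$ does not depend on $w$. By (6), the other contribution is $\Pi_i(x)\hat f(x)$, where
$$\hat f(x)=\mathbb E_y\Big[f''(v_{>i},y_{>i})\prod_{j>i}t_j^{y_j}\Big].$$

Suppose first that $x$ is uniform. Then $\Pi_i$ and $\hat f$ are independent, and
$$\mathbb E\,\Pi_i^2=\prod_{j\le i}\mathbb E\frac{1+\mu_j^2}4\le2^{-i}.$$
Parseval's identity in $t_{>i}$ gives $\mathbb E\hat f^2\le2^{-(n-i)}$. So $\mathbb E(\Pi_i\hat f)^2\le2^{-n}$.

The selected code has density at most $A$ with respect to the uniform law. Its second moment is therefore at most $A2^{-n}\le1/A$. ∎

Consequently, the key affects the messages essentially only at second order in $\varepsilon$. Let $w^{\oplus l}$ be $w$ with coordinate $l$ flipped, and let $b(l)$ be the block of $l$.

**Lemma C.2.** For every $z$, every $b$ and all keys $w,w'$,
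$$|F_b(w)-F_b(w')|\le\frac{13\varepsilon}\lambda,\qquad\sum_l\big(F_{b(l)}(w)-F_{b(l)}(w^{\oplus l})\big)^2\le\frac{272\,n^2\varepsilon^2}{p^2\lambda^2}.$$

*Proof.* Let $U'=Ue^{f^{(n)}(\omega_n)}$ and $Y=\exp\sum_{i<n}f^{(i)}(\omega_i)$. Then
$$U'Y=U'+\log Y+R,\qquad R=(Y-1-\log Y)+(U'-1)(Y-1).$$
On $[0,1]$ we have $e^x-1\le2x$ and $e^x-1-x\le x^2$. Hence $0\le R\le5\varepsilon\bar\varepsilon_b$.

Apply Lemma C.1 to each summand of $\log Y$. Apply it also to the odd part of $e^{f^{(n)}}$, which is at most $\varepsilon$ in absolute value, and use $U\le3$. This gives
$$F_b(w)=C+\mathbb E_wR+\mathrm{err}(w),\qquad|\mathrm{err}(w)|\le4\varepsilon A^{-1/2},\tag{8}$$
where $C$ does not depend on $w$. Both $\varepsilon$ and $A^{-1/2}$ are at most $1/\lambda$, so the first claim follows.

Now fix $j$. The conditional mean $\mathbb E_w[R|X,a]$ is affine in $\mu_j$, and it lies in $[0,5\varepsilon\bar\varepsilon_b]$ for every $\mu_j\in[-1,1]$. Its slope $S$ does not depend on $w_{b,j}$, and $|S|\le3\varepsilon\bar\varepsilon_b$. So $\mathbb E_wR$ is affine in $w_{b,j}$, with gradient $\mathbb E[Sv_j]/p$.

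For a unit vector $u$, the variable $|\langle v_j,u\rangle|$ is at most the largest absolute value of $A$ variables, each $1$-sub-Gaussian. Therefore
$$\|\mathbb E[Sv_j]\|\le3\varepsilon\bar\varepsilon_b\sqrt{2\log(2A)}.$$
The squared changes of $\mathbb E_wR$ under the $p$ flips in $w_{b,j}$ thus sum to at most $72n\varepsilon^2\bar\varepsilon_b^2/p^2$.

Sum over $j$ and $b$, using (8) and $\sum_b\bar\varepsilon_b^2\le\varepsilon^2$. The total is at most
$$\frac{144n^2\varepsilon^4}{p^2}+\frac{128\,Bnp\,\varepsilon^2}A\le\frac{272\,n^2\varepsilon^2}{p^2\lambda^2}.\qquad∎$$

Next, planting a uniform key is nearly invisible, even if that key is correlated with the true one.

**Lemma C.3.** For every $z$ and $b$, if $\tilde w$ is uniform, then
$$\mathbb E_{\tilde w}\max_w\big(F_b(w;\tilde w)-F_b(w)\big)^2\le2\varepsilon^2nd/A.$$

*Proof.* Let $\alpha=\sum_{h\le h_b}\varepsilon_h$. Round $U$ at random to $\bar U\in\{1,e^\alpha\}$, preserving its conditional mean, and put $W=(\bar U,X_a)$. The channel from $X$ to $W$ does not depend on $w$. For each $w$, $F_b$ is the mean of a function of $W$ with values in $[1,e^\varepsilon]$.

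Given $(\tilde w,J,t)$, a planted menu is an unplanted menu conditioned on the value of $X_J$. So for every $w$,
$$|F_b(w;\tilde w)-F_b(w)|\le2\varepsilon\,\mathbb E_{J,t}\,\mathrm{TV}\big(\mathrm{law}(W|X_J),\mathrm{law}(W)\big).$$
When $\tilde w$ is uniform, so is $X_J$. By the Jensen and Pinsker inequalities, the mean square of the right side is at most $(2\varepsilon^2/A)\sum_{i\in[A]}I(X_i;W)$.

The codes are independent, and $W$ takes at most $2^{nd+1}$ values. Hence
$$\sum_iI(X_i;W)\le I(X;W)\le(nd+1)\log2\le nd.\qquad∎$$

Finally, given $w$, $\tilde w$ and the past transcript, a planted episode has expected regret $\frac\rho2\lceil H/2\rceil\cdot\mathrm{Gap}$. Here
$$\mathrm{Gap}=\mathbb E\Big[\max_{a'}\Pi_n(X_{a'})-\Pi_n(X_a)\,\Big|\,w,\tilde w,\text{past},\text{not idle}\Big]\in[0,1].$$

**Lemma C.4.** If $\tilde w$ is uniform and independent of the past transcript, then
$$\mathbb E\,\mathrm{Gap}\ge1-\frac{\mathbb E\,\mathrm{Ham}(w,\tilde w)}{Bp}-\frac2A.$$

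*Proof.* The integrand is at least $\Pi_n(X_J)-\mathbf 1\{a=J\}-\sum_{a'\ne J}\Pi_n(X_{a'})$. The first term satisfies
$$\Pi_n(X_J)=\prod_j\Big(1-\frac{\mathrm{Ham}(w_{b,j},\tilde w_{b,j})}p\Big)\ge1-\frac1p\sum_j\mathrm{Ham}(w_{b,j},\tilde w_{b,j}),$$
and $b$ is uniform.

Given the past, $b$ and $J$, the menu is uniform. The action is selected before any transition that depends on $w$. Hence $\Pr(a=J)=1/A$.

Each remaining code has $\mathbb E\,\Pi_n=2^{-n}$, so the last sum has mean at most $1/A$. ∎

### C.3 Proof of Theorem 5.6

**Part (a).** Take $B=\lfloor H/(2n+2)\rfloor$ and
$$\rho=\min\Big\{1,\ \frac{\lambda(Bp/n)^{3/2}}{33\,\varepsilon\sqrt K}\Big\}.$$
Draw $w$ uniformly. In the *ideal process*, every menu is unplanted. Let $Z$ be its transcript, with law $P_w^Z$ given $w$.

*Step 1: the ideal process learns little.* Independence of the coordinates of $w$ and convexity of $\mathrm{KL}$ give
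$$I(w;Z)\le\sum_lI(w_l;Z|w_{-l})\le\frac12\sum_l\mathbb E\,\mathrm{KL}(P^Z_w,P^Z_{w^{\oplus l}}).$$
The chain rule over episodes, (7) and Lemma C.2 then give
$$I(w;Z)\le\frac{136\,K\rho^2n^2\varepsilon^2}{B^2p^2\lambda^2}\le\frac{Bp}{8n}.$$

*Step 2: the adversary.* For each transcript before episode $k$, use Lemma D.3 to couple the ideal posterior of $w$ with the uniform law. The posterior has full support, because $P(z)\ge m(z)>0$ for every key. Draw $\tilde w^k$ from this coupling, conditionally on the true $w$.

In the *real process*, the adversary plants $\tilde w^k$ in episode $k$. This uses only $w$ and the past transcript, so it is a legitimate adaptive adversary.

In the ideal process we draw $\tilde w^k$ in the same way but do not use it. There it is uniform and independent of the past transcript. By Lemma D.3 and Jensen's inequality,
$$\mathbb E\,\mathrm{Ham}(w,\tilde w^k)\le\sqrt{Bnp\,I(w;Z)/2}\le Bp/4.$$
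By Lemma C.4, $\mathbb E\,\mathrm{Gap}\ge3/4-2/A$ when $(w,\tilde w^k,\text{past})$ has its ideal law.

*Step 3: the two processes are close.* Compare the joint laws of $w$ and the transcript, with the ideal law as the first argument of $\mathrm{KL}$. All expectations in the chain rule are then ideal, so Lemma C.3 applies in every episode. By convexity in $\tilde w^k$ and (7),
$$\mathrm{KL}(\text{ideal},\text{real})\le2K\rho^2\varepsilon^2nd/A\le2/33^2.$$
The total variation distance is therefore at most $1/33$.

The conditional law of $\tilde w^k$ given $w$ and the past is the same in both processes. So in the real process, $\mathbb E\,\mathrm{Gap}\ge3/4-2/A-1/33\ge1/2$ in every episode. Some fixed $w$ therefore has regret at least $\rho T/8$. Since $B\ge H/(8n)$ and $p\ge d/2$, this proves (a).

**Part (b).** Take $B=1$ and $\rho=\min\{1,\lambda/(100\varepsilon\sqrt K)\}$. Draw $w$ uniformly and plant $\tilde w=w$ in every episode. Given $w$, the initial states are i.i.d.

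As a reference process, use unplanted menus and one fixed key $w^\circ$. Its transcript is independent of $w$. By (7), the first claim of Lemma C.2, and Lemma C.3,
$$\mathrm{KL}(\text{reference},\text{real})\le2K\rho^2\Big(\frac{169\varepsilon^2}{\lambda^2}+\frac{2\varepsilon^2nd}A\Big)\le\frac{342K\rho^2\varepsilon^2}{\lambda^2}\le0.035.$$
The total variation distance is thus at most $0.14$.

Lemma C.4 gives $\mathbb E\,\mathrm{Gap}\ge1-2/A$ under the reference law, and hence $\mathbb E\,\mathrm{Gap}\ge1/2$ under the real law. Again some $w$ has regret at least $\rho T/8$. ∎

## D Auxiliary Lemmas

**Lemma D.1.** The identities (1) hold, and $c_p\ge(3p)^{-1/2}$.

*Proof.* By homogeneity and two-sided invariance of Haar measure, it suffices to take $M=e_1e_1^\top$. Flipping the sign of any other row or column shows that $\mathbb E[\mathrm{sign}(O_{11})O]=c_pe_1e_1^\top$. The bound on $c_p$ follows from Hölder's inequality, since $\mathbb EO_{11}^2=1/p$ and $\mathbb EO_{11}^4\le3/p^2$. ∎

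**Lemma D.2** (Bernstein form of Pinelis, 1994, Theorem 3.4). Let $(S_k)$ be a martingale in a Euclidean space with $S_0=0$. Suppose that, almost surely, its increments have norm at most $a$ and their conditional second moments sum to at most $b^2$. Then
$$\Pr\Big(\max_k\|S_k\|\ge r\Big)\le2\exp\Big(-\frac{r^2}{2b^2+2ar/3}\Big).$$

**Lemma D.3** (Marton, 1996). For every law $\mu$ on $\{\pm1\}^N$, there is a coupling of $w\sim\mu$ with a uniform $\tilde w$ such that
$$\mathbb E\,\mathrm{Ham}(w,\tilde w)\le\sqrt{N\,\mathrm{KL}(\mu,\mathrm{Unif})/2}.$$
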